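# On the Interpolation of Values and Derivatives by Feedforward Layered Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Martin showed how a layered sigmoid net can interpolate $m_{L-1}+1$ points, where $m_{L-1}$ is the width of the last hidden layer. Here derivatives are prescribed as well, at arbitrary distinct inputs, for nets with $d$ inputs and $q$ outputs.

For smooth sigmoids whose derivatives decay suitably, one hidden layer of $qk+1$ neurons matches any outputs and any Jacobian matrices at $k$ points. This width is the least possible when $d>qk$ and $k\ge2$. For derivatives up to any order $r\ge1$, the capacity of every net with one hidden layer and such a sigmoid is determined within a factor of 6, up to rounding. For fixed $q$ and $r\ne2$, the factor tends to 1 as $d$ grows, apart from an additive loss of two points.

For a smaller class of sigmoids, containing tanh and erf, nets with two or more sufficiently wide hidden layers satisfy one scalar condition per weight. The loss per hidden neuron is bounded in terms of $d$, $q$ and $r$ alone.

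## 1. INTRODUCTION

Martin (Reference 1) gave a formula for the last layer of weights that makes a net pass through $m_{L-1}+1$ given points, subject to a nondegeneracy condition. He asked whether the other layers can be chosen so as to accommodate more points. He also proposed using them to reduce the Jacobian matrix of the transfer function at those points. The present paper treats the two questions together. The derivatives of the transfer function become part of the data, and the aim is to find how many points can then be interpolated. The inputs are only required to be distinct. Section 2 states the problem and defines the two classes of activation functions used, the *regular* and the *rapid* sigmoids. Both classes contain tanh and erf.

Section 3 concerns first derivatives and regular sigmoids. With $d$ inputs and $q$ outputs, a hidden layer of $qk+1$ neurons can match $k$ outputs together with $k$ Jacobian matrices. For $q=1$, this is two neurons more than Martin uses for the outputs alone, although there are $d+1$ times as many conditions. The resulting capacity is exact when $q<m_1<d$ and no later layer has fewer than $q$ neurons.

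Section 4 deals with derivatives up to any order $r\ge1$, for one hidden layer and a regular sigmoid. The upper bound obtained by counting weights is attained within a factor of 6, up to rounding, for every such architecture. For fixed $q$ and $r\neq2$, it is attained within a factor $1-O(1/d)$ and an additive loss of two points. For $r=2$, a gap of a factor 2 remains in this limit.

Section 5 treats rapid sigmoids and any number of hidden layers greater than one. Let $P$ be the number of weights, $H$ the number of hidden neurons, and $J=\binom{d+r}{r}$. Suppose that every hidden width is at least $3J+q+2$. Then every problem of order at most $r$ having at most
$$P-3(J+q+1)H$$
scalar conditions is solvable (Proposition 5.1). With more than $P$ conditions, some data cannot be matched.

These results are compared with earlier work in Section 6, where the sources of the methods are also identified.

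## 2. NOTATION, PROBLEM STATEMENT, AND PRELIMINARY RESULTS

A net with architecture $\bar m=(m_0,\dots,m_L)$, $L\ge2$, has the transfer function
$$F(x)=W_L\,(T_{L-1}\circ\cdots\circ T_1)(x)+\beta_L,\qquad T_l(z)=S(W_lz+\beta_l),$$
where $W_l\in\mathbf R^{m_l\times m_{l-1}}$, $\beta_l\in\mathbf R^{m_l}$, and $S$ acts on each coordinate. Biases are counted as weights. Put
$$d=m_0,\quad q=m_L,\quad H=\sum_{l=1}^{L-1}m_l,\quad P=\sum_{l=1}^Lm_l(m_{l-1}+1),\quad C(\bar m)=P/q .$$
The sigmoid $S$ is strictly increasing and maps $\mathbf R$ onto $(-1,1)$. Write $\sigma=1-S$.

**Definition 2.1.** The sigmoid $S$ is ***regular*** if it is infinitely differentiable and
$$s^jS^{(j)}(s)\to0\quad\text{as } |s|\to\infty,\qquad j=1,2,\dots \tag{2.1}$$
It is ***rapid*** if, in addition, it is real analytic, $S'>0$ everywhere, and there are constants $c>0$ and $N_j$ such that, for each $j\ge1$ and all sufficiently large $s$,
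$$S'(s)\ge c\,\sigma(s),\qquad |S^{(j)}(s)|\le s^{N_j}\sigma(s). \tag{2.2}$$

The functions tanh and erf are rapid; the latter is the example given in Reference 1. The function $(2/\pi)\arctan$ is regular. *From now on $S$ is assumed to be regular.*

A smooth function on $\mathbf R$ that has a vanishing derivative of some order at every point is a polynomial (References 2 and 3). We may therefore fix $b\in\mathbf R$ such that $S^{(j)}(b)\ne0$ for all $j\ge0$.

The ***$r$-jet*** of a function $f$ at $x$ is the Taylor polynomial of order $r$ of $z\mapsto f(x+z)$. It has $J=\binom{d+r}{r}$ coefficients.

**The Hermite Interpolation Problem (HIP).** Given distinct $x_1,\dots,x_k\in\mathbf R^d$ and orders $r_1,\dots,r_k\ge0$, find weights such that each of the $q$ components of $F$ has a prescribed $r_i$-jet at $x_i$, for every $i$.

**Definition 2.2.** The ***interpolation capacity of order $r$***, written $IC_r(\bar m)$, is the largest $k\geq0$ such that HIP with $r_1=\dots=r_k=r$ is solvable for all distinct inputs and all prescribed jets.

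Thus $IC_0$ is the capacity $IC$ of Reference 1, and $IC_1$ refers to outputs together with Jacobian matrices.

An invertible affine change of the inputs can be absorbed in $W_1$ and $\beta_1$. We shall therefore assume that the first coordinate function $t$ takes the values
$$0<t_1<t_2<\dots<t_k$$
at $x_1,\dots,x_k$. The standard basis of $\mathbf R^d$ is $e_1,\dots,e_d$.

Let $\mathcal A$ be the space of $k$-tuples of scalar jets at these inputs. It is an algebra under truncated multiplication, and it is normed by the largest coefficient. A smooth function is identified with its tuple of jets. For $u\in\mathcal A$, the constant term of the $i$th jet is written $u(x_i)$. For a set $T$ of indices, $u|_T\in\mathcal A_T$ denotes the restriction to $T$. The data of HIP form a vector $y=(y^1,\dots,y^q)\in\mathcal A^q$, so there are $q\dim\mathcal A$ scalar conditions.

The chain rule defines $g(u)\in\mathcal A$ whenever $g$ is smooth near the numbers $u(x_i)$. The map $u\mapsto g(u)$ is smooth, and it is analytic if $g$ is. Its derivative of order $e$ in the directions $v_1,\dots,v_e$ is
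$$g^{(e)}(u)\,v_1\cdots v_e. \tag{2.3}$$

The first proposition collects two standard facts.

**Proposition 2.1.**

(a) If HIP is solvable for all $y$, then $q\dim\mathcal A\le P$. In particular, $IC_r(\bar m)\le C(\bar m)/J$.

(b) The elements $\sigma(\ell)$, with $\ell$ an affine function, span $\mathcal A$. In particular, $IC_r(\bar m)\ge\lfloor(m_1+1)/J\rfloor$ when $L=2$.

**Proof.** The jets of $F$ depend smoothly on $P$ weights, and a smooth map into a space of higher dimension has an image of measure zero. This gives (a).

For (b), the span is closed, so it contains the derivatives (2.3) with $g=\sigma$, $u=b$, and affine $v_1,\dots,v_e$. It therefore contains the jets of all polynomials, and these exhaust $\mathcal A$. Now extend the constant 1 to a basis of $\mathcal A$ by adjoining $\dim\mathcal A-1$ neurons, and solve for the last layer. ////

The symbol //// closes a proof. The constructions below pass to limits of nets, and the next definition keeps track of these limits. Let $B\subset\mathcal A^q$ be a closed ball about 0 with radius in $(0,1]$.

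**Definition 2.3.** A finite list of continuous maps $B\to\mathcal A$ is ***available at layer $l$*** if it is a uniform limit of lists of affine combinations of the outputs of layer $l$. In each approximating list, the weights of layers $1,\dots,l$ and the coefficients of the combinations must be continuous functions of $y\in B$. The outputs of layer 0 are the coordinates of $x$.

Availability persists when $B$ is made smaller, and it obeys three rules.

- **(R1)** It is preserved by uniform limits, and by forming affine combinations whose coefficients are continuous in $y$.
- **(R2)** If $(u_1,\dots,u_n,f_1,\dots,f_{n'})$ is available at layer $l-1$ and $n+n'\le m_l$, then $(S(u_1),\dots,S(u_n),f_1,\dots,f_{n'})$ is available at layer $l$.
- **(R3)** Two lists that are available at layer 1 with $n$ and $n'$ neurons are jointly available there with $n+n'$ neurons.

Rules (R1) and (R3) are immediate. Rule (R2) follows from the uniform continuity of $u\mapsto S(u)$ on bounded sets and from the limit
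$$f=\lim_{\varepsilon\to0}\frac{S(b+\varepsilon f)-S(b)}{\varepsilon S'(b)},$$
which is uniform on bounded sets.

**Proposition 2.2.** If, for some $B$, the list $y=(y^1,\dots,y^q)$ is available at layer $L-1$, then HIP has an exact solution for every $y\in\mathcal A^q$.

**Proof.** Choose weights depending continuously on $y\in B$ whose output jets $\Phi(y)$ satisfy $y-\Phi(y)\in\frac12B$. Given $y_*\in\frac12B$, the map $y\mapsto y_*+y-\Phi(y)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(y)=y_*$. All other data are reached by rescaling $W_L$ and $\beta_L$. ////

## 3. THE JACOBIAN MATRIX: AN EXACT CAPACITY

In this section $r_i=1$ for all $i$. The method is to add a large linear function to the data. The values then increase with $i$ and the gradients become nearly parallel, so one neuron can produce both a value and a gradient.

**Proposition 3.1.** Let $l$ be a hidden layer such that all earlier layers have at least $d$ neurons and all later layers have at least $q$ neurons. (This is automatic when $L=2$.) Then
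$$IC_1(\bar m)\ge\left\lfloor\frac{m_l-1}{q}\right\rfloor .$$

**Proof.** Let $qk+1\le m_l$, and suppose first that $L=2$. Consider one output, with prescribed values $a_i$ and gradients $g_i$. For a constant $M$, put
$$G_i=g_i+Me_1,\qquad v_1=1,\qquad v_i=a_i-a_{i-1}+M(t_i-t_{i-1})\quad(i\ge2).$$
Fix $M$ so large that, for all data in $B$, we have $v_i\ge1$ and the number
$$c_{in}=G_i\cdot(x_n-x_i)/v_i$$
is positive for $n>i$ and negative for $n<i$. By compactness, these $c_{in}$ are bounded away from zero on $B$.

Let $R=(1+S)/2$. Let $s\to+\infty$ through values at which $R'(s)>0$, and define
$$f_{i,s}(x)=v_i\,R\!\left(s+\frac{G_i\cdot(x-x_i)}{v_iR'(s)}\right).$$
At $x_i$, the gradient of $f_{i,s}$ is exactly $G_i$, and its value tends to $v_i$. At $x_n$ with $n\ne i$, the argument of $R$ is
$$\xi=\frac{sR'(s)+c_{in}}{R'(s)}.$$
By Equation 2.1, $\xi$ tends to $+\infty$ if $n>i$ and to $-\infty$ if $n<i$. The value therefore tends to $v_i$ or to 0, respectively. The gradient there is
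$$G_i\,\frac{R'(\xi)}{R'(s)}=G_i\,\frac{\xi R'(\xi)}{sR'(s)+c_{in}},$$
which tends to 0. All these limits are uniform on $B$.

It follows that the value and gradient of $a_1+Mt_1-1+\sum_if_{i,s}$ at $x_n$ tend to $a_n+Mt_n$ and $g_n+Me_1$. Thus each $y^\nu+Mt$ is available with $k$ neurons. One more neuron, shared by all outputs, makes $t$ available. Hence $y$ is available with $qk+1$ neurons.

For general $L$, use (R2) to carry the $d$ coordinates of $x$ to layer $l-1$. Each of the approximations just constructed is then available at layer $l$, and so is their limit $y$. Carry $y$ to layer $L-1$ and apply Proposition 2.2. ////

**Corollary 3.1.** If $q<m_1<d$ and $m_l\ge q$ for all $l\ge2$, then
$$IC_1(\bar m)=\left\lfloor\frac{m_1-1}{q}\right\rfloor .$$

**Proof.** It suffices to exhibit unrealizable data whenever $k\ge2$, $m_1\le qk$ and $m_1<d$. Place the inputs on the first coordinate axis, and prescribe different outputs at two of them. Include $e_2,\dots,e_{m_1+1}$ among the $qk$ prescribed gradients.

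Every gradient of a component of $F$ lies in the row space of $W_1$. That space has dimension at most $m_1$, so it must be the span of $e_2,\dots,e_{m_1+1}$. Then $W_1e_1=0$ and $F$ is constant on the axis, a contradiction. ////

**Remark 3.1.** The same example shows that, for $L=2$, $k\ge2$ and $d>qk$, the least width that serves for all data at $k$ points is exactly $qk+1$.

## 4. NETS WITH TWO LAYERS OF WEIGHTS: HIGHER DERIVATIVES

Throughout this section, $L=2$ and $r_i=r\ge1$ for all $i$. For positive integers $N$ and $s$, define
$$\rho(N,s)=\left\lceil\frac1N\binom{N+s-1}{s}\right\rceil ,$$
with the following exceptions: $\rho(N,2)=N$, and the displayed value is increased by 1 for $(N,s)=(3,4),(4,4),(5,3),(5,4)$.

We use the theorem of Alexander and Hirschowitz (Reference 4) in this form. *For generic linear forms $\ell_1,\dots,\ell_{\rho(N,s)}$ in $z_1,\dots,z_N$, the products $z_n\ell_j^{s-1}$ span all homogeneous polynomials of degree $s$.* The exceptional tuples form a proper algebraic set, so the statement also holds for generic real forms.

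**Proposition 4.1.** Each of the following conditions implies $IC_r(\bar m)\ge k$.

(a) $m_1\ge qk\,[\,2\rho(d+1,r)+1\,]$.

(b) $d\ge2$, $r\ge2$, and $m_1\ge q(k+1)\,\rho(d-1,r)+qk\,[\,2r^2\rho(d,r-1)+1\,]$.

Both parts rest on a lemma that confines a jet to one input.

**Lemma 4.1.** Let $w_1,\dots,w_n\in\mathbf R^d$ satisfy $w_j\cdot(x_i-x_{i'})\ne0$ whenever $i\ne i'$. Let $\mathcal T$ be the span of the functions
$$S(b+w_j\cdot z),\qquad(\eta\cdot z)\,S'(b+w_j\cdot z)\qquad(1\le j\le n,\ \eta\in\mathbf R^d).$$
Let $V$ be spanned by 1 and by homogeneous polynomials of positive degree, each of which is the $r$-jet at 0 of a member of $\mathcal T$. Then every continuous map $f:B\to V^k\subset\mathcal A$ is available at layer 1 with $(2n+1)k$ neurons.

**Proof.** Choose a basis $1,h_1,h_2,\dots$ of $V$ in which $h_\mu$ is homogeneous of degree $\delta_\mu\ge1$ and is the jet of $\phi_\mu\in\mathcal T$. Write the $i$th jet of $f$ as $a_{i0}+\sum_\mu a_{i\mu}h_\mu$. The function
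$$\sum_\mu a_{i\mu}\lambda^{-\delta_\mu}\phi_\mu(\lambda(x-x_i)) \tag{4.1}$$
has the jet $\sum_\mu a_{i\mu}h_\mu$ at $x_i$.

At any other input, each derivative of $\phi_\mu(\lambda(x-x_i))$ is a fixed linear combination of terms $\lambda^jS^{(j)}(b+\lambda\gamma)$ with $\gamma\ne0$. These terms are bounded by Equation 2.1. Hence the jet of (4.1) at that input tends to 0 as $\lambda\to\infty$.

For fixed $\lambda$, the function (4.1) is a sum of $n$ terms $aS(\ell)+\ell^*S'(\ell)$, with $\ell$ and $\ell^*$ affine. Each term is available with two neurons, because
$$aS(\ell)+\ell^*S'(\ell)=\lim_{\varepsilon\to0}\left[(a-\varepsilon^{-1})S(\ell)+\varepsilon^{-1}S(\ell+\varepsilon\ell^*)\right].$$
This accounts for all of $f$ except the constants $a_{i0}$, using $2nk$ neurons. The constants are supplied by the bias and by $k-1$ neurons $S(\lambda(t-\theta_i))$, with $t_i<\theta_i<t_{i+1}$, whose jets tend to those of step functions. ////

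**Proof of Proposition 4.1.** By (R3) and Proposition 2.2, it is enough to make each $y^\nu$ available with $1/q$ of the stated number of neurons.

(a) The $r$-jet of $S(b+w\cdot z)$ at 0 equals $D[(1+w\cdot z)^r]$. Here $D$ multiplies each homogeneous part by a nonzero constant that does not depend on $w$. Differentiating with respect to $w$ shows that the jets of the members of $\mathcal T$ form the image under $D$ of
$$\operatorname{span}\{\ell(z)\,(1+w_j\cdot z)^{r-1}:\ \ell\text{ affine},\ 1\le j\le n\}.$$
Take $n=\rho(d+1,r)$ and generic $w_j$. After homogenization, the Alexander–Hirschowitz theorem shows that this span contains all polynomials of degree at most $r$. Lemma 4.1 therefore applies with $V$ equal to the whole space of $r$-jets.

(b) Let $\pi$ be the projection of an $r$-jet onto the monomials of degree $r$ that do not involve $z_1$. We first match the part selected by $\pi$, and then the remainder.

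Put $\rho=\rho(d-1,r)$. Consider the map $(w_1,\dots,w_\rho)\mapsto\sum_j(w_j\cdot z)^r$, where each $w_j$ is orthogonal to $e_1$. By the Alexander–Hirschowitz theorem, its derivative at some tuple $(w_j^0)$ is onto the range of $\pi$. Let $p$ be its value at that tuple. The map has a continuous right inverse near $p$. For $B$ small enough, there are consequently vectors $w_{ij}\perp e_1$, continuous in $y$, with
$$\sum_j(w_{ij}\cdot z)^r=p+\pi(y^\nu|_{\{i\}})\qquad(1\le i\le k).$$
The net
$$f_\lambda(x)=\frac{r!}{S^{(r)}(b)}\left[\sum_{i,j}S\big(b+\lambda(t-t_i)+w_{ij}\cdot(x-x_i)\big)-\lambda^r\sum_jS\big(b+\lambda^{-1}w_j^0\cdot x\big)\right]$$
has $(k+1)\rho$ neurons. Apply $\pi$ to its jet at $x_i$. The terms with index $i$ contribute $p+\pi(y^\nu|_{\{i\}})$. The contributions of the other terms of the first sum tend to 0, since $S^{(r)}$ vanishes at infinity. The contribution of the second sum tends to $-p$. Thus $\pi(y^\nu-f_\lambda)\to0$ at every input, uniformly on $B$.

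For the remainder, take generic $a_1,\dots,a_{\rho(d,r-1)}\in\mathbf R^d$, and use in Lemma 4.1 the $r^2\rho(d,r-1)$ vectors
$$sa_j+s'e_1,\qquad s,s'\in\{1,\dots,r\}.$$
The $r$-jet of $z_nS'(b+s\,a_j\cdot z+s'z_1)$ is a polynomial of degree at most $r-1$ in $(s,s')$. Its coefficients are linear combinations of its values on this grid. Hence the jets of members of $\mathcal T$ include
$$z_n(a_j\cdot z)^ez_1^{e'}\qquad(1\le n\le d,\ e+e'\le r-1).$$
The products $z_n(a_j\cdot z)^e$ span all forms of degree $e+1$ when $e=r-2$. Taking partial derivatives gives the same conclusion for every smaller $e\ge0$. Using $e'=0$ and $e'=1$, we see that Lemma 4.1 applies with $V=\ker\pi$.

For each fixed $\lambda$, the map
$$f_\lambda+(I-\pi)(y^\nu-f_\lambda)=y^\nu-\pi(y^\nu-f_\lambda)$$
is therefore available with the required number of neurons. Now let $\lambda\to\infty$. ////

**Corollary 4.1.** Let $L=2$ and $r\ge1$.

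(a) For every architecture, $\ \lfloor C(\bar m)/(6J)\rfloor\le IC_r(\bar m)\le C(\bar m)/J$.

(b) There is a constant $K$, depending only on $r$ and $q$, such that
$$IC_r(\bar m)\ge\left(1-\frac Kd\right)\frac{C(\bar m)}J-2\quad(r\ne2),\qquad IC_2(\bar m)\ge\left(\frac12-\frac Kd\right)\frac{C(\bar m)}J-2 .$$

**Proof.** Write $C(\bar m)/J=\alpha+\alpha'$, where $\alpha=m_1(d+1)/(qJ)$ and $\alpha'=(m_1+1)/J$.

We have $J\ge d+1$, and $\rho(d+1,r)\le2J/(d+1)$ holds even in the exceptional cases. So Proposition 4.1(a) gives $IC_r\ge\lfloor\alpha/5\rfloor$, while Proposition 2.1 gives $IC_r\ge\lfloor\alpha'\rfloor$. One of $\alpha/5$ and $\alpha'$ is at least $(\alpha+\alpha')/6$. This proves (a).

For (b), fix $r$ and $q$. We may assume that $d$ is large. Then $\alpha'=O(\alpha/d)$ and $J=(1+O(1/d))\,d^r/r!$. The case $r=1$ follows from Proposition 3.1. If $r\ge3$, then
$$\rho(d-1,r)=(1+O(1/d))\,d^{r-1}/r!,\qquad\rho(d,r-1)=O(d^{r-2}).$$
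The width in Proposition 4.1(b) is therefore at most $(1+O(1/d))(k+1)qJ/(d+1)$. If $r=2$, then $\rho(d-1,2)=d-1$ and $\rho(d,1)=1$, and the same estimate holds with an extra factor 2. Solving for the integer $k$ finishes the proof. ////

**Remark 4.1.** The restriction $r\ge1$ is needed. When only values are prescribed, collinear inputs reduce the net to one with $m_0=1$, and most of $W_1$ is of no use.

## 5. DEEPER NETS: A LOWER BOUND FOR $IC_r(\bar m)$

In this section the orders $r_i$ may vary from point to point, and any of them may be zero.

**Proposition 5.1.** Let $S$ be rapid, $L\ge3$, $r\ge1$, and $m_l\ge3J+q+2$ for $1\le l\le L-1$. Let $x_1,\dots,x_k$ be distinct, and let $0\le r_i\le r$. If
$$q\sum_{i=1}^k\binom{d+r_i}{r_i}\le P-3(J+q+1)H, \tag{5.1}$$
then HIP is solvable for all prescribed jets.

The inputs will be divided into consecutive groups. A neuron assigned to a group behaves in three ways. Before its group it is switched off. On its group it stores data, using nearly all of its incoming weights. After its group it serves as a basis function for the next layer. Lemma 5.1 provides the switch, and Lemma 5.2 shows that a few spare weights suffice for the third role.

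For $\theta>0$ different from all $t_i$, let $\chi_\theta\in\mathcal A$ have the constant jet 1 where $t_i>\theta$ and the zero jet elsewhere.

**Lemma 5.1.** If $S$ is rapid, then, uniformly for $u$ in bounded subsets of $\mathcal A$,
$$\sigma\!\left(u+\frac{\sigma(\lambda t)}{\sigma(\lambda\theta)}\right)\to\chi_\theta\,\sigma(u)\qquad(\lambda\to\infty).$$

**Proof.** By Inequalities 2.2,
$$\sigma(s+h)\le e^{-ch}\sigma(s)\qquad(h\ge0,\ s\text{ large}), \tag{5.2}$$
and every derivative of $\sigma$ decays exponentially at $+\infty$. Put $E=\sigma(\lambda t)/\sigma(\lambda\theta)$ and $E_i=E(x_i)$. Again by Inequalities 2.2, the coefficients of the jet of $E$ at $x_i$ are $O(\lambda^NE_i)$ for some $N$.

If $t_i>\theta$, then $E_i\le e^{-c\lambda(t_i-\theta)}$, so that jet tends to 0.

If $t_i<\theta$, then $E_i\ge e^{c\lambda(\theta-t_i)}$. The jet of $u+E$ then has constant term $E_i+O(1)$ and coefficients $O(E_i^2)$. By the chain rule, the coefficients of the jet of $\sigma(u+E)$ are bounded by a polynomial in $E_i$ times $e^{-cE_i}$. They therefore tend to 0. ////

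**Lemma 5.2.** Let $X$ be a set of indices and $\mathcal U$ an affine subspace of $\mathcal A$. Suppose that $\mathcal U|_T=\mathcal A_T$ for every $T\subset X$ with at most two elements. Then the elements $\sigma(u)|_X$, $u\in\mathcal U$, span $\mathcal A_X$.

**Proof.** The space $\mathcal U_0$ of differences of members of $\mathcal U$ also restricts onto each such $\mathcal A_T$. Fix $i\in X$. For every other $n\in X$, choose $v_n\in\mathcal U_0$ with jet 1 at $x_i$ and jet 0 at $x_n$. Choose $v_i\in\mathcal U_0$ with an arbitrary jet at $x_i$, and $u\in\mathcal U$ with the constant jet $b$ there.

By (2.3), with $e=|X|$, the span contains the restriction to $X$ of $\sigma^{(e)}(u)\prod_{n\in X}v_n$. This restriction vanishes away from $i$. Its jet at $x_i$ is arbitrary, since $\sigma^{(e)}(b)\ne0$. ////

**Proof of Proposition 5.1.** Put $n_l=m_l-q-2$, so that $n_l\ge3J$. In hidden layer $l$, call $n_l$ of the neurons *working* neurons.

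*Step 1: the groups.* For $l=2,\dots,L-1$ in turn, form $\lfloor n_l/q\rfloor$ groups belonging to layer $l$. Each group $G$ is the longest initial run of unused indices for which
$$\dim\mathcal A_G\le n_{l-1}-2J. \tag{5.3}$$
Stop when no index is left.

We check that every index is used. A group that does not exhaust the indices has $\dim\mathcal A_G\ge a_l$, where $a_l=n_{l-1}-3J+1$. We have $m_{l-1}-a_l=3J+q+1$ and $m_l-q\lfloor n_l/q\rfloor\le2q+1$. Hence
$$m_{l-1}m_l-qa_l\lfloor n_l/q\rfloor\le(3J+q+1)m_l+(2q+1)m_{l-1}.$$
The number of weights outside $W_2,\dots,W_{L-1}$ is
$$(d+1)m_1+m_2+\dots+m_{L-1}+q(m_{L-1}+1).$$
Summing, and using $d+1\le J$ and $q\le m_{L-1}$, we obtain
$$q\sum_{l=2}^{L-1}a_l\lfloor n_l/q\rfloor\ge P-3(J+q+1)H.$$
By Inequality 5.1, no index can be left over.

Let $X_l$ be the set of indices not used by the groups of layers $2,\dots,l$. Thus $X_1=\{1,\dots,k\}$, and $X_{L-1}$ is empty.

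*Step 2: the induction hypothesis.* Fix $\tau>t_k$. By Inequality 5.2, there is a function $Z=\kappa\,\sigma(\lambda_0(\tau-t))$ whose values $Z_i=Z(x_i)$ satisfy $Z_1\ge4$ and $Z_i\ge4Z_{i-1}$. In particular, $\sum_{n<i}Z_n\le Z_i/3$.

For $l=1,\dots,L-1$ we construct a ball $B$ and continuous maps $A:B\to\mathcal A^q$ and $\psi_1,\dots,\psi_{n_l}:B\to\mathcal A$ with the following properties.

- **(i)** For every $\lambda>0$, the list $(t,\sigma(\lambda t),A,\psi_1,\dots,\psi_{n_l})$ is available at layer $l$.
- **(ii)** $A=y$ at all indices outside $X_l$.
- **(iii)** $0\le A^\nu(x_i)+Z_i\le2\sum_{n\notin X_l}Z_n$ for $i\in X_l$ and $1\le\nu\le q$.
- **(iv)** At $y=0$, the $\psi_j|_T$ span $\mathcal A_T$ for every $T\subset X_l$ with $\dim\mathcal A_T\le n_l$.

For $l=1$, take $A^\nu=-Z$ and $\psi_j=\sigma(\ell_j)$, where the $\ell_j$ are affine. The list in (i) needs $n_1+3\le m_1$ neurons, and (ii) and (iii) are clear.

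Given $T$ as in (iv), Proposition 2.1(b) allows the $\ell_j$ to be chosen successively so that the first $\dim\mathcal A_T$ of the $\psi_j|_T$ form a basis. Their determinant is thus an analytic function of the $\ell_j$ that is not identically zero. The same holds for the product of these determinants over the finitely many sets $T$. Any point at which the product is nonzero gives (iv).

*Step 3: storing the groups of layer $l$.* Assume (i)–(iv) for $l-1$. Let $\Psi:\mathbf R^{n_{l-1}}\to\mathcal A$ be the linear map, depending on $y$, whose columns are the $\psi_j$. For each group $G$ of layer $l$, its restriction $\Psi_G$ is onto $\mathcal A_G$ at $y=0$. After shrinking $B$, it has a right inverse $R_G$ that is continuous on $B$.

Assign one working neuron to each pair $(G,\nu)$, with $1\le\nu\le q$. Treat these neurons in increasing order of their groups, updating $A$ after each one. The updates will preserve (ii) and (iii) for each output, with $X_l$ replaced by the indices not yet treated for that output.

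Let neuron $j$ be assigned to $(G,\nu)$, and put $Z_G=\max_{i\in G}Z_i$. For $i\in G$, property (iii) and the bound $|y^\nu(x_i)|\le1$ give
$$0<\tfrac13Z_i-1\le y^\nu(x_i)-A^\nu(x_i)\le Z_i+1<2Z_G.$$
Since $\sigma$ has an analytic inverse on $(0,2)$, we may define
$$h=\sigma^{-1}\big((y^\nu-A^\nu)|_G/Z_G\big)\in\mathcal A_G.$$
Let $\zeta_j\in\mathbf R^{n_{l-1}}$ be a free parameter, independent of $y$. Choose $\theta_j>0$ so that $\chi_{\theta_j}$ is the indicator of the indices $i\ge\min G$. Set
$$u_j=\Psi\big(\zeta_j+R_G(h-\Psi_G\zeta_j)\big),\qquad\psi_j^*=\chi_{\theta_j}\sigma(u_j), \tag{5.4}$$
and replace $A^\nu$ by $A^\nu+Z_G\psi_j^*$.

This update changes nothing before $G$. Since $u_j|_G=h$, it makes $A^\nu=y^\nu$ on $G$. At each later input it increases the value of $A^\nu$ by a number in $(0,2Z_G)$. Thus (ii) and (iii) are preserved, whatever the parameters $\zeta_j$ may be.

List any unassigned working neurons last. For these, put $u_j=\Psi\zeta_j$ and $\psi_j^*=\sigma(u_j)$, and regard $G$ as empty.

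*Step 4: choice of the parameters.* Set $y=0$. Then every $\psi_j^*$ is an analytic function of $(\zeta_1,\dots,\zeta_j)$, defined for all values of these parameters. On $X_l$ it equals $\sigma(u_j)$.

Fix $\zeta_1,\dots,\zeta_{j-1}$. As $\zeta_j$ varies, $u_j$ runs through the affine space of all members of the range of $\Psi$ that equal $h$ on $G$. If $T\subset X_l$ has at most two elements, then $\dim\mathcal A_{G\cup T}\le n_{l-1}$ by Inequality 5.3. By (iv) for layer $l-1$, this affine space restricts onto $\mathcal A_T$. Lemma 5.2 now shows that the possible values of $\psi_j^*|_{X_l}$ span $\mathcal A_{X_l}$.

Given any $T\subset X_l$ with $\dim\mathcal A_T\le n_l$, we can therefore choose $\zeta_1,\zeta_2,\dots$ successively so that the first $\dim\mathcal A_T$ of the $\psi_j^*|_T$ form a basis. As in Step 2, a finite product of nonzero analytic determinants yields one choice that serves for all $T$. Fix that choice. Then the $\psi_j^*$ satisfy (iv).

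*Step 5: availability.* Each $u_j$ is a linear combination of $\psi_1,\dots,\psi_{n_{l-1}}$ with coefficients continuous in $y$. By (i) for layer $l-1$, and by (R1) and (R2), the following are jointly available at layer $l$, for any $\lambda,\lambda'>0$:

- $t$ and $\sigma(\lambda't)$;
- the $q$ components of $A$ as they stood before Step 3;
- $\sigma\big(u_j+\sigma(\lambda t)/\sigma(\lambda\theta_j)\big)$ for each assigned neuron, and $\sigma(u_j)$ for each unassigned one.

This list uses $2+q+n_l=m_l$ neurons. Let $\lambda\to\infty$. By Lemma 5.1, the last $n_l$ entries tend uniformly to the $\psi_j^*$. The updated $A$ is a linear combination of the old $A$ and the $\psi_j^*$. Hence (i) holds for layer $l$, and the induction is complete.

Since $X_{L-1}$ is empty, (i) and (ii) show that $y$ is available at layer $L-1$. Proposition 2.2 now applies. ////

**Corollary 5.1.** Let $S$ be rapid, $L\ge3$ and $r\ge1$. If the smallest hidden width $m_*$ is at least $3J+q+2$, then
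$$\left\lfloor\left(1-\frac{6(J+q+1)}{m_*}\right)\frac{C(\bar m)}J\right\rfloor\le IC_r(\bar m)\le\frac{C(\bar m)}J .$$

**Proof.** We have $P\ge\sum_{l=2}^{L-1}m_{l-1}m_l\ge m_*H/2$. Combine this with Propositions 5.1 and 2.1(a). ////

## 6. COMPARISONS AND APPLICATIONS

For values alone, the count $m_{L-1}+1$ has been improved several times. Sontag (Reference 5) obtained $2m_1-1$ points with one hidden layer and one output. Bounds proportional to the number of weights in deeper nets appear in the work of Yamasaki and of Huang for sigmoids, and of Yun, Sra and Jadbabaie for rectifiers (References 6–8). For generic inputs, one output, and general analytic nonpolynomial activations, Madden and Thrampoulidis obtained about $m_0m_1/2$ points with one hidden layer (Reference 9). Madden obtained about $m_1m_2/2$ points with two (Reference 10). None of these results prescribes derivatives. For rapid sigmoids and wide layers, Proposition 5.1 has leading constant 1, applies to all distinct inputs, and allows derivatives of any fixed order.

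Approximation of derivatives by nets goes back to Hornik, Stinchcombe and White (Reference 11), and Hermite interpolation by nets was studied by Llanas and Lantarón (Reference 12). The exact constructions known to me use a width of about $kJ$, as in Proposition 2.1(b). For one output, Proposition 3.1 lowers this from about $(d+1)k$ to $k+1$. Martin returned to interpolation with low sensitivity in Reference 13. The present results include the case in which the Jacobian matrix is exactly zero at every point of interpolation.

Several devices in the proofs are borrowed:

- Differentiating a neuron with respect to its weights to produce polynomials is standard (Reference 3).
- The use of analytic determinants occurs in References 1 and 14.
- Steep neurons that remain unsaturated at one data point were used in Reference 5.
- Dividing the data among layers, while carrying the input and a partial output forward, is familiar from References 6 and 8.
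- The two-neuron difference quotient in Lemma 4.1 appears in References 9 and 15. Proposition 4.1(a) is a localized analogue of the bound of Blekherman and Teitler, by which maximal rank is at most twice generic rank (Reference 16).

The factor 2 that this doubling entails is avoided by the shared correction terms in Propositions 3.1 and 4.1(b), and by the triple use of each neuron in Section 5.

**Example 6.1.** For $\bar m=(784,100,1)$, Corollary 3.1 gives $IC_1=99$. The net has 78,601 weights, and it can meet all 77,715 conditions on values and gradients at any 99 distinct inputs.

**Example 6.2.** For $\bar m=(10,1000,1000,1000,1)$ and $S=\tanh$, solving for the last layer alone accommodates at most 1,001 values, or 91 points with their gradients. Propositions 5.1 and 2.1 give
$$172{,}454\le IC_1(\bar m)\le183{,}091 .$$

## 7. SUMMARY

The interpolation problem for layered nets was extended to prescribed derivatives at arbitrary distinct inputs. For regular sigmoids, the capacity with prescribed Jacobian matrices equals $\lfloor(m_1-1)/q\rfloor$ when $q<m_1<d$ and all later widths are at least $q$. With one hidden layer, the capacity of every order $r\ge1$ lies between $\lfloor C(\bar m)/(6J)\rfloor$ and $C(\bar m)/J$. For rapid sigmoids, at least two hidden layers, and fixed $d$, $q$ and $r\ge1$, the capacity is asymptotic to $C(\bar m)/J$ as the smallest hidden width grows, uniformly in the depth.

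Three matters are left open. The first is the factor 2 for second derivatives with one hidden layer. The second is whether Proposition 5.1 extends to narrow layers and to sigmoids with slow tails, such as the arctangent. The third is the size of the weights: the solutions are exact and have finite weights, but the proofs give no useful bound on them.

## 8. REFERENCES

1. J. M. Martin. *On the Interpolation Properties of Feedforward Layered Neural Networks*. China Lake, Calif., Naval Weapons Center, October 1990. (NWC TP 7094.)

2. E. Corominas and F. Sunyer Balaguer. "Condiciones para que una función infinitamente derivable sea un polinomio," *Rev. Mat. Hisp.-Amer.*, Vol. 14 (1954), pp. 26–43.

3. A. Pinkus. "Approximation theory of the MLP model in neural networks," *Acta Numerica*, Vol. 8 (1999), pp. 143–195.

4. J. Alexander and A. Hirschowitz. "Polynomial interpolation in several variables," *J. Algebraic Geom.*, Vol. 4 (1995), pp. 201–222.

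5. E. D. Sontag. "Feedforward nets for interpolation and classification," *J. Comput. System Sci.*, Vol. 45 (1992), pp. 20–48.

6. M. Yamasaki. "The lower bound of the capacity for a neural network with multiple hidden layers," *Proc. ICANN*, 1993.

7. G.-B. Huang. "Learning capability and storage capacity of two-hidden-layer feedforward networks," *IEEE Trans. Neural Networks*, Vol. 14 (2003), pp. 274–281.

8. C. Yun, S. Sra, and A. Jadbabaie. "Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity," *Proc. NeurIPS*, 2019.

9. L. Madden and C. Thrampoulidis. "Memory capacity of two layer neural networks with smooth activations," arXiv:2308.02001.

10. L. Madden. "Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons," arXiv:2405.13738.

11. K. Hornik, M. Stinchcombe, and H. White. "Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks," *Neural Networks*, Vol. 3 (1990), pp. 551–560.

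12. B. Llanas and S. Lantarón. "Hermite interpolation by neural networks," *Appl. Math. Comput.*, Vol. 191 (2007), pp. 429–439.

13. J. M. Martin. *Low Sensitivity Interpolation Using Feed-Forward Neural Networks With One Hidden Layer*. China Lake, Calif., Naval Weapons Center, December 1991. (AD-A257 306.)

14. Q. Nguyen and M. Hein. "The loss surface of deep and wide neural networks," *Proc. ICML*, 2017.

15. S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. "Network size and size of the weights in memorization with two-layers neural networks," *Proc. NeurIPS*, 2020.

16. G. Blekherman and Z. Teitler. "On maximum, typical and generic ranks," *Math. Ann.*, Vol. 362 (2015), pp. 1021–1031.
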